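# Optimal Control of the Navier–Stokes Equation with Delayed Convection: A Short Proof of the Finite Element Error Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the error estimates of Peralta and Simon for their semi-implicit discretization of a distributed control problem for the 2D Navier–Stokes equation with delayed convection. The hypotheses are theirs: a convex polygon, regular and compatible data, a time horizon that is a multiple of the delay, inf-sup stable finite elements with an inverse estimate, time steps $\tau=\mathcal O(h^2)$, and a local solution with coercive second derivative. One energy estimate in a discrete negative norm, applied to the state and then to the adjoint state, replaces the separate stability, duality and compactness arguments. It yields order $h$ in the energy norm and order $h^2$ in the space-time $L^2$-norm. The order $h^2$ persists when the cost contains terminal and vorticity terms, where the earlier bound was of order $h$.

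**Mathematics Subject Classification.** 49M25, 65M15, 65M60, 76D55.

**Keywords.** Navier–Stokes equation with delay, Optimal control, Mixed finite elements, Negative norms, Error estimates.

## 1. Introduction

The optimal control of time-dependent flows has been studied extensively since the work of Abergel and Temam [1]. For the Navier–Stokes equation without delay, Deckelnick and Hinze [6] analyzed a semidiscretization. Casas and Chrysafinos [3,4] treated a fully discrete scheme under the condition $\tau=\mathcal O(h^2)$ and reached second order by duality. Estimates without a coupling of the step sizes were obtained by Vexler and Wagner [17] for the uncontrolled equation, and by Gong, Liang, Luo and Ye [8] for boundary control of the Boussinesq system.

This paper concerns the problem with delay introduced by Peralta and Simon [13]. Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, let $0<r<T$, and write $v^s(t):=v(t-s)$ for $s\in\mathbb R$. With $\|\cdot\|$ denoting the $L^2(\Omega)$-norm, the problem reads

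$$
\left\{
\begin{aligned}
&\min_q\ J(u,q):=\frac12\int_0^T\!\big(\alpha_{\Omega_T}\|u-u_d\|^2+\alpha_R\|\nabla\times u\|^2+\alpha\|q\|^2\big)\,\mathrm dt+\frac{\alpha_T}2\|u(T)-u_T\|^2\\
&\text{subject to}\\
&\quad\partial_tu-\nu\Delta u+(u^r\cdot\nabla)u+\nabla p=f+q,\quad \operatorname{div}u=0\quad\text{in }(0,T)\times\Omega,\\
&\quad u=0\ \text{ on }(0,T)\times\partial\Omega,\qquad u(0)=u_0,\qquad u=z\ \text{ in }(-r,0)\times\Omega .
\end{aligned}\right.\tag{P}
$$

Here $u$ is the velocity, $p$ the pressure, $q$ the control and $z$ the history. The parameters satisfy $\nu,\alpha>0$ and $\alpha_{\Omega_T},\alpha_R,\alpha_T\ge0$.

The main result of [13], Theorem 4.21 with Corollary 4.22, concerns a local solution with coercive second derivative. It assumes $T/r\in\mathbb N$ and the conditions (A1)–(A5) recalled below. It bounds the errors in the control, state and adjoint state by

$$c\,[(\alpha_{\Omega_T}+\alpha+1)h+\alpha_T+\alpha_R]\,h\tag{1.1}$$

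in the space-time $L^2$-norm, and by $ch$ in the energy norm. The proof establishes a stability bound, an energy error estimate and a duality estimate for each of the state, linearized and adjoint equations. Compactness arguments then give the convergence of the discrete minimizers and of the discrete second derivatives.

Our goal is to prove this result, under the same hypotheses, from a single estimate. The argument also improves (1.1) to $ch^2$ for all values of the weights, see Theorem 3.7 and Corollary 3.8. This is the rate observed in [13, Table 1] with $\alpha_T=\alpha_R=1$.

The idea is to estimate the $L^2$-error first. We measure a field $v$ and its approximation $v_h$ together by

$$[v,v_h]=\|Av\|+h^{-2}\|v-v_h\|,$$

where $A$ is the Stokes operator. By the inverse estimate, the $H^{-1}$-error of any convection term is at most $ch^2$ times a product of two such quantities (Lemma 3.2). The product is integrable in time, which is what an energy estimate in a negative norm requires. That estimate returns the $L^2$-error, so the argument closes without any prior bound on the discrete solution (Lemma 3.4). The energy norm is recovered afterwards, and only the second derivative of the continuous cost is used.

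Several ingredients are classical. Writing a parabolic error equation through the discrete elliptic solution operator goes back to Bramble, Schatz, Thomée and Wahlbin [2], see also [15]. For discrete negative norms in flow problems, see [9,12]. The reduction of the delayed equation to successive linear problems is used by Varnhorn [16], and induction over delay intervals also occurs in [13]. The last step combines the usual local convexity argument with Hinze's variational discretization [10]. No result of [13] is used. Besides Sobolev embeddings, we quote only the basic regularity theory of the linear Stokes problem and the finite element estimate for its stationary version.

Section 2 treats the continuous equations. Section 3 recalls the scheme and proves the error estimates.

## 2. Analysis of the State and Adjoint Equations

### 2.1. Preliminaries

Put $I:=(0,T)$, $X:=L^2(\Omega)^2$, $Q:=L^2(I,X)$ and $W:=H_0^1(\Omega)^2$, with $\|v\|_W:=\|\nabla v\|$. The $L^2(\Omega)$ inner product is $(\cdot,\cdot)$, and the energy norm is

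$$\|v\|_{\mathcal E}:=\|v\|_{L^\infty(I,X)}+\|v\|_{L^2(I,W)}.$$

Let $V$ be the space of divergence-free fields in $W$, let $H$ be its closure in $X$, and let $P:X\to H$ be the orthogonal projection. Set $A:=-P\Delta$ and $G:=A^{-1}P$. Thus $Gg$ is the velocity of the stationary Stokes problem with force $g\in X$. By [11], this velocity and its pressure $p$ satisfy $\|Gg\|_{H^2}+\|\nabla p\|\le c\|g\|$. In particular, $D(A)=V\cap H^2(\Omega)^2$ and $\|v\|_{H^2}\le c\|Av\|$ on $D(A)$.

For $a,v,\psi\in W$ let $b(a,v,\psi):=((a\cdot\nabla)v,\psi)$. Integration by parts gives $b(a,v,\psi)=-b(a,\psi,v)$ when $a\in V$, and

$$(\nabla\times v,\nabla\times\psi)=-(\Delta v,\psi)\qquad\forall v\in D(A),\ \psi\in W.\tag{2.1}$$

For a bounded interval $\Lambda=(s,s')$, equip $H^{2,1}(\Lambda):=L^2(\Lambda,D(A))\cap H^1(\Lambda,H)\subset C(\bar\Lambda,V)$ with the norm

$$\|v\|_{H^{2,1}(\Lambda)}:=\|Av\|_{L^2(\Lambda,X)}+\|\partial_tv\|_{L^2(\Lambda,X)}+\|v\|_{C(\bar\Lambda,W)}.$$

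Given $F\in L^2(\Lambda,X)$ and $v_0\in V$, the Stokes problem $\partial_tv+\nu Av=PF$, $v(s)=v_0$, has a unique solution in this space, and

$$\|v\|_{H^{2,1}(\Lambda)}\le c\big(\|v_0\|_W+\|F\|_{L^2(\Lambda,X)}\big),\tag{2.2}$$

see [14, Chapter III]. Since $H^2(\Omega)\subset L^\infty(\Omega)$, we also have

$$\|(a\cdot\nabla)v\|_{L^2(\Lambda,X)}+\|(\nabla v)^\top a\|_{L^2(\Lambda,X)}\le c\|Aa\|_{L^2(\Lambda,X)}\|v\|_{H^{2,1}(\Lambda)}.\tag{2.3}$$

The constants in (2.2) and (2.3) do not depend on $\Lambda$. Throughout, the data satisfy:

**(A1)** $u_0,u_T\in D(A)$, $\ f,u_d\in H^{2,1}(I)$, $\ z\in H^{2,1}(-r,0)$ and $z(0)=u_0$.

As in [13, Section 4.1], we take $T=n_0r$ with $n_0\in\mathbb N$. The intervals $(mr,(m+1)r)$, $0\le m<n_0$, are called *delay intervals*.

### 2.2. Well-Posedness and the Derivative of the Cost

**Lemma 2.1.** *For $a\in L^2(\Lambda,D(A))$, $F\in L^2(\Lambda,X)$ and $v_0\in V$, the problem*

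$$\partial_tv+\nu Av+P(a\cdot\nabla)v=PF,\qquad v(s)=v_0,\tag{2.4}$$

*has a unique solution $v\in H^{2,1}(\Lambda)$. The map $(a,F,v_0)\mapsto v$ is of class $C^\infty$ and is bounded on bounded sets.*

*Proof.* By (2.2), (2.3) and a Neumann series, there is $\eta>0$, independent of $\Lambda$, such that (2.4) is uniquely solvable whenever $\|Aa\|^2_{L^2(\Lambda,X)}\le\eta$. The solution then obeys (2.2) with twice the constant. In general, cut $\Lambda$ into at most $1+\eta^{-1}\|Aa\|^2_{L^2(\Lambda,X)}$ intervals on which this smallness holds, and solve successively.

The operator $H^{2,1}(\Lambda)\to L^2(\Lambda,H)\times V$ defined by (2.4) is therefore invertible. It is a continuous affine function of $a$, and operator inversion is smooth. □

The state and adjoint equations of (P) are

$$\partial_tu+\nu Au=P\big[f+q-(u^r\cdot\nabla)u\big],\qquad u(0)=u_0,\tag{2.5}$$

$$
\begin{aligned}
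-\partial_tw+\nu Aw&=P\big[(u^r\cdot\nabla)w+(\nabla w^{-r})^\top u^{-r}+\alpha_{\Omega_T}(u-u_d)-\alpha_R\Delta u\big],\\
w(T)&=\alpha_T(u(T)-u_T).
\end{aligned}\tag{2.6}
$$

Here $u=z$ on $(-r,0)$ and $w=0$ on $(T,T+r)$, so the term containing $w^{-r}$ is absent for $t>T-r$. We write $S(q):=u$, $D(q):=w$ and $j(q):=J(S(q),q)$.

**Theorem 2.2.** *The maps $S,D:Q\to H^{2,1}(I)$ are well defined, of class $C^\infty$, and bounded on bounded sets. Moreover, $j\in C^\infty(Q,\mathbb R)$ and $j'(q)g=(D(q)+\alpha q,g)_Q$ for all $q,g\in Q$.*

*Proof.* On each delay interval, (2.5) is of the form (2.4), with $a=u^r$ known from the preceding interval or from the history. After reversal of time, (2.6) is also of the form (2.4) on each delay interval. Its coefficient is $-u^r$, and its source is known from the intervals already treated and is controlled by (2.3). The assertions on $S$ and $D$ follow from finitely many applications of Lemma 2.1, and they imply that $j$ is smooth.

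The derivative $v=S'(q)g$, extended by zero to $t\le0$, satisfies

$$\partial_tv+\nu Av+P[(u^r\cdot\nabla)v+(v^r\cdot\nabla)u]=Pg.$$

Test this with $w$, test (2.6) with $v$, integrate over $I$ and subtract. The trilinear terms cancel by antisymmetry and a shift by $r$. By (2.1), what remains is

$$(w,g)_Q=(w(T),v(T))+\int_I\alpha_{\Omega_T}(u-u_d,v)+\alpha_R(\nabla\times u,\nabla\times v)\,\mathrm dt.$$

The right-hand side equals $j'(q)g-\alpha(q,g)_Q$. □

These solutions coincide with the weak solutions considered in [13]. Indeed, for $a\in H^{2,1}(\Lambda)$, a weak solution of (2.4) in $L^2(\Lambda,V)$ has its derivative in $L^2(\Lambda,V^*)$, and it is unique because $b(a,v,v)=0$. Note also that $z(0)=u_0$ gives $u\in H^{2,1}(-r,T)$.

## 3. Galerkin Finite Element Discretization

### 3.1. Finite Element Spaces and Basic Estimates

Let $\tau=r/N_r$ with $N_r\in\mathbb N$, and put $N:=n_0N_r$, $t_k:=k\tau$ and $I_k:=(t_{k-1},t_k]$. Denote by $\mathcal P_\tau(\Lambda,Z)$ the space of functions $v_\sigma$ on $\Lambda$ with a constant value $v_h^k\in Z$ on each $I_k$. Here $\sigma:=(\tau,h)$, and $h\le\operatorname{diam}\Omega$ is the mesh size.

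Let $W_h\subset W$ and $M_h\subset M:=L^2(\Omega)/\mathbb R$ be finite element spaces, and set

$$V_h:=\{v_h\in W_h:(\operatorname{div}v_h,p_h)=0\ \ \forall p_h\in M_h\}.$$

The following assumptions of [13] are in force from now on.

**(A2)** There is a linear map $\Pi_h:D(A)\to W_h$ with $\|v-\Pi_hv\|+h\|v-\Pi_hv\|_W\le ch^2\|Av\|$. Also, $\inf_{p_h\in M_h}\|p-p_h\|_M\le ch\|p\|_{H^1}$ for $p\in H^1(\Omega)$.

**(A3)** $\|v_h\|_W\le ch^{-1}\|v_h\|$ for all $v_h\in W_h$.

**(A4)** The inf-sup condition holds: $\|p_h\|_M\le c\sup_{0\ne v_h\in W_h}(\operatorname{div}v_h,p_h)/\|v_h\|_W$ for all $p_h\in M_h$.

**(A5)** $\tau\le ch^2$.

Constants may depend on the data of (P), but never on $\sigma$.

Define $G_h:X\to V_h$ by $(\nabla G_hg,\nabla\psi)=(g,\psi)$ for all $\psi\in V_h$. Under (A2), (A4) and the regularity recalled in Section 2.1, the standard estimate for the stationary Stokes problem [7, Chapter II, §1] is

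$$\|(G-G_h)g\|+h\|(G-G_h)g\|_W\le ch^2\|g\|\qquad\forall g\in X.\tag{3.1}$$

The form $(g,G_hg')=(\nabla G_hg,\nabla G_hg')$ is symmetric and nonnegative on $X$. Its seminorm is the discrete negative norm

$$|g|_h:=\|G_hg\|_W\le c\|g\|.$$

Recall that $[v,v_h]:=\|Av\|+h^{-2}\|v-v_h\|$ for $v\in D(A)$ and $v_h\in W_h$.

**Lemma 3.1.** *The following estimates hold:*

(a) $\|v-v_h\|_W\le ch\,[v,v_h]$ *for $v\in D(A)$ and $v_h\in W_h$;*

(b) $\|v-v_h\|\le ch\|v\|_W+ch^{-1}|v-v_h|_h$ *for $v\in V$ and $v_h\in V_h$.*

*Proof.* By (A3), $\|v-v_h\|_W\le\|v-\Pi_hv\|_W+ch^{-1}(\|\Pi_hv-v\|+\|v-v_h\|)$, and (A2) gives (a).

For (b), write $v-v_h=g+\psi$ with $\psi\in V_h$ and $g$ orthogonal to $V_h$ in $X$. Then $G_hg=0$, so (3.1) and (A3) give

$$
\begin{aligned}
\|g\|^2&=(g,v)=(\nabla(G-G_h)g,\nabla v)\le ch\|g\|\|v\|_W,\\
\|\psi\|^2&=(\nabla G_h(v-v_h),\nabla\psi)\le ch^{-1}|v-v_h|_h\|\psi\|.
\end{aligned}
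$$

This proves (b). □

The next lemma compares a convection term with its discrete counterpart.

**Lemma 3.2.** *Let $\beta$ be obtained from $b$ by any permutation of its arguments. For $a,v\in D(A)$, $a_h,v_h\in W_h$ and $\psi\in W$,*

$$|\beta(a,v,\psi)-\beta(a_h,v_h,\psi)|\le ch^2\,[a,a_h]\,[v,v_h]\,\|\psi\|_W.$$

*Proof.* With $d:=a-a_h$ and $e:=v-v_h$, the difference equals

$$\beta(a,e,\psi)+\beta(d,v,\psi)-\beta(d,e,\psi).$$

In the first term, integrate by parts if the derivative falls on $e$. In all cases,

$$|\beta(a,e,\psi)|\le c\|e\|\big(\|a\|_{L^\infty}\|\nabla\psi\|+\|\nabla a\|_{L^4}\|\psi\|_{L^4}\big)\le c\|Aa\|\|e\|\|\psi\|_W.$$

Likewise, $|\beta(d,v,\psi)|\le c\|Av\|\|d\|\|\psi\|_W$. Both bounds have the required form. Finally, $|\beta(d,e,\psi)|\le c\|d\|_W\|e\|_W\|\psi\|_W$, and Lemma 3.1(a) applies to $d$ and to $e$. □

Let $v\in H^{2,1}(\Lambda)$ have an approximation $v_\sigma\in\mathcal P_\tau(\Lambda,W_h)$. To handle shifts in time, define

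$$\omega_v(t):=\|Av(t)\|+h^{-2}\int_{\Lambda\cap(t-\tau,t+\tau)}\|\partial_tv\|\,\mathrm ds,\qquad\varepsilon_v(t):=h^{-2}\|v(t)-v_\sigma(t)\|$$

on $\Lambda$, and extend both functions by zero. Young's convolution inequality and (A5) give

$$\|\omega_v\|_{L^2(\mathbb R)}\le c\|v\|_{H^{2,1}(\Lambda)}.\tag{3.2}$$

For times $s,t$ in $\bar\Lambda$ with $|t-s|\le\tau$, wherever the terms are defined,

$$\|v(t)-v(s)\|\le h^2\omega_v(t),\qquad[v(t),v_\sigma(s)]\le\omega_v(t)+\varepsilon_v(s).\tag{3.3}$$

### 3.2. Fully Discrete Optimal Control Problem

We recall the scheme of [13]. Let $R_\tau$ denote averaging over each $I_k$. The discrete data are $u_{0h}:=\Pi_hu_0$, $u_{Th}:=\Pi_hu_T$ and $v_\sigma:=\Pi_hR_\tau v$ for $v\in\{z,f,u_d\}$. For these three functions, (3.3) and (A2) give $\varepsilon_v\le\omega_v+c\|R_\tau Av\|$. Hence

$$\|\varepsilon_z\|_{L^2(\mathbb R)}+\|\varepsilon_f\|_{L^2(\mathbb R)}+\|\varepsilon_{u_d}\|_{L^2(\mathbb R)}\le c,\qquad\|u_0-u_{0h}\|+\|u_T-u_{Th}\|\le ch^2.\tag{3.4}$$

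For $q\in Q$, the discrete state $u_\sigma=S_\sigma(q)\in\mathcal P_\tau(I,V_h)$, extended by $z_\sigma$ to $(-r,0]$, solves

$$(d_\tau u_h^k,\psi)+\nu(\nabla u_h^k,\nabla\psi)=b(u_h^{k-N_r},\psi,u_h^{k-1})+\frac1\tau\int_{I_k}(f_\sigma+q,\psi)\,\mathrm dt\tag{3.5}$$

for all $\psi\in V_h$ and $1\le k\le N$. Here $\tau d_\tau u_h^k:=u_h^k-u_h^{k-1}$ for $k\ge2$, and $\tau d_\tau u_h^1:=u_h^1-u_{0h}$.

The discrete adjoint state $w_\sigma=D_\sigma(q)\in\mathcal P_\tau(I,V_h)$, extended by zero beyond $T$, solves

$$
\begin{aligned}
(d_{-\tau}w_h^k,\psi)+\nu(\nabla w_h^k,\nabla\psi)={}&b(u_h^{k+1-N_r},w_h^{k+1},\psi)+b(\psi,w_h^{k+N_r},u_h^{k-1+N_r})\\
&+\alpha_{\Omega_T}(u_h^k-u_{dh}^k,\psi)+\alpha_R(\nabla\times u_h^k,\nabla\times\psi)
\end{aligned}\tag{3.6}
$$

for the same $\psi$ and $k$. Here $\tau d_{-\tau}w_h^k:=w_h^k-w_h^{k+1}$ for $k<N$, and $\tau d_{-\tau}w_h^N:=w_h^N-\alpha_T(u_h^N-u_{Th})$.

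Each step of either scheme is a positive definite linear system, so $S_\sigma$ and $D_\sigma$ are well defined. For $q\in Q$, let $j_\sigma(q)$ be $J(S_\sigma(q),q)$ with $u_d$ and $u_T$ replaced by $u_{d\sigma}$ and $u_{Th}$. The discrete problem is

$$\min_{q_\sigma\in Q_\sigma}j_\sigma(q_\sigma),\qquad Q_\sigma:=\mathcal P_\tau(I,W_h).\tag{P$_\sigma$}$$

**Lemma 3.3.** *The functional $j_\sigma$ is smooth and weakly lower semicontinuous on $Q$, and $j_\sigma'(q)g=(D_\sigma(q)+\alpha q,g)_Q$ for all $q,g\in Q$.*

*Proof.* The state $S_\sigma(q)$ is a polynomial in finitely many continuous linear functionals of $q$. This gives the first two assertions.

Let $v_\sigma=S_\sigma'(q)g$, with $v_h^k=0$ for $k\le0$. Test the derivative of (3.5) with $\tau w_h^k$, test (3.6) with $\tau v_h^k$, sum over $k$ and subtract. The viscous terms cancel, and so do the trilinear terms after index shifts by $1$ and $N_r$. The difference quotients telescope, leaving

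$$(w_\sigma,g)_Q=\alpha_T(u_h^N-u_{Th},v_h^N)+\int_I\alpha_{\Omega_T}(u_\sigma-u_{d\sigma},v_\sigma)+\alpha_R(\nabla\times u_\sigma,\nabla\times v_\sigma)\,\mathrm dt.$$

The right-hand side equals $j_\sigma'(q)g-\alpha(q,g)_Q$. □

### 3.3. An Error Estimate in the Negative Norm

We now compare a continuous and a discrete Stokes problem. The difference of their sources may depend quadratically on earlier values of the error.

**Lemma 3.4.** *Let $y\in H^{2,1}(I)$ and $y_\sigma\in\mathcal P_\tau(I,V_h)$ satisfy $\partial_ty+\nu Ay=PF$ and*

$$(y_h^k-y_h^{k-1},\psi)+\nu\tau(\nabla y_h^k,\nabla\psi)=\int_{I_k}\langle F_\sigma,\psi\rangle\,\mathrm dt\qquad\forall\psi\in V_h,\ 1\le k\le N,\tag{3.7}$$

*where $F\in Q$, $F_\sigma\in L^2(I,W^*)$ and $y_h^0\in X$. Put $\varepsilon:=h^{-2}\|y-y_\sigma\|$ on $I$ and $\varepsilon:=0$ elsewhere. Suppose that a number $K$ and a function $\gamma\ge0$ satisfy*

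$$\|y\|_{H^{2,1}(I)}+\|F\|_Q+\|\gamma\|_{L^2(I)}+h^{-2}|y(0)-y_h^0|_h\le K\tag{3.8}$$

*and, almost everywhere in $I$,*

$$|\langle F-F_\sigma,G_hg\rangle|\le Kh^2\big\{(\gamma+\varepsilon^r)(\gamma+\varepsilon^\tau)\,|g|_h+\gamma\|g\|\big\}\qquad\forall g\in X.\tag{3.9}$$

*Then, with $c$ depending on $K$ but not on $\sigma$,*

$$\|y-y_\sigma\|_Q+\max_{1\le k\le N}|y(t_k)-y_h^k|_h+h\|y-y_\sigma\|_{\mathcal E}\le ch^2.\tag{3.10}$$

*Proof. Step 1: the energy estimate.* The continuous equation says that $\nu y=G(F-\partial_ty)$. Since $G_h$ is symmetric, on $I_k$ we have

$$(\partial_ty,G_hg)+\nu(y(t_k),g)=(F,G_hg)+(\rho,g)\qquad\forall g\in X,$$

where $\rho:=(G-G_h)(F-\partial_ty)+\nu(y(t_k)-y)$. By (3.1)–(3.3), $\|\rho\|_Q\le ch^2$.

Let $e^k:=y(t_k)-y_h^k$. Take $g=e^k$, integrate over $I_k$, and subtract (3.7) with $\psi=G_he^k$. As $(\nabla y_h^k,\nabla G_he^k)=(y_h^k,e^k)$, this gives

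$$(e^k-e^{k-1},G_he^k)+\nu\tau\|e^k\|^2=\int_{I_k}\langle F-F_\sigma,G_he^k\rangle+(\rho,e^k)\,\mathrm dt.\tag{3.11}$$

The first term is at least $\frac12(|e^k|_h^2-|e^{k-1}|_h^2)$. Define

$$Z_n:=\max_{0\le k\le n}|e^k|_h+\Big(\sum_{k=1}^n\tau\|e^k\|^2\Big)^{1/2},\qquad Y(t):=1+\int_0^t(\gamma+\varepsilon^r)(\gamma+\varepsilon^\tau)\,\mathrm ds.$$

The function $Y$ is finite and nondecreasing. Sum (3.11) up to each index not exceeding $n$, and use (3.8), (3.9) and the Cauchy–Schwarz inequality. We obtain $Z_n^2\le ch^4+ch^2Y(t_n)Z_n$, and hence

$$Z_n\le ch^2Y(t_n).\tag{3.12}$$

By (3.3), $\varepsilon\le\omega_y+h^{-2}\|e^k\|$ on $I_k$. Thus there is $c_1$, independent of $\sigma$, such that

$$\|\gamma\|_{L^2(I)}+\|\varepsilon\|_{L^2(0,t_n)}\le c_1Y(t_n),\qquad0\le n\le N.\tag{3.13}$$

*Step 2: a bound for $Y$.* If $t\in I_n$, then $t-\tau\le t_{n-1}\le t$. Also, each $mr$ is a grid point. Therefore (3.13) implies

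$$\|\gamma+\varepsilon^\tau\|_{L^2(0,t)}\le c_1Y(t),\qquad\|\gamma+\varepsilon^r\|_{L^2(mr,(m+1)r)}\le c_1Y(mr).$$

By the second inequality, $(mr,(m+1)r)$ can be cut into at most $1+4c_1^4Y(mr)^2$ intervals $(s,t)$ with $\|\gamma+\varepsilon^r\|_{L^2(s,t)}\le1/(2c_1)$. Their endpoints need not be grid points. On each of them, the first inequality gives $Y(t)-Y(s)\le\frac12Y(t)$, that is, $Y(t)\le2Y(s)$. Consequently,

$$Y((m+1)r)\le2^{\,1+4c_1^4Y(mr)^2}\,Y(mr).$$

Starting from $Y(0)=1$, we reach $Y(T)\le c$ in $n_0$ steps. Now (3.12) and (3.13) bound the first two terms of (3.10).

*Step 3: the energy norm.* Lemma 3.1(a) gives $\|y-y_\sigma\|_W\le ch(\|Ay\|+\varepsilon)$, so $\|y-y_\sigma\|_{L^2(I,W)}\le ch$. For $t\in I_k$, Lemma 3.1(b) and (A5) give

$$\|y(t)-y_h^k\|\le\sqrt\tau\,\|\partial_ty\|_Q+ch\|y(t_k)\|_W+ch^{-1}|e^k|_h\le ch.$$

This completes the proof. □

### 3.4. Error Estimates for the Discrete State and Adjoint Equations

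In this subsection, all constants are uniform for $q$ in a bounded subset of $Q$. The function $F$ will be the expression in brackets in (2.5) or (2.6). In both cases, Theorem 2.2 and (2.3) bound the first two terms of (3.8).

**Theorem 3.5.** *If $u=S(q)$ and $u_\sigma=S_\sigma(q)$, then*

$$\|u-u_\sigma\|_Q+|u(T)-u_h^N|_h+h\|u-u_\sigma\|_{\mathcal E}\le ch^2.$$

*Proof.* The scheme (3.5) has the form (3.7), with $y_h^0=u_{0h}$ and

$$\langle F-F_\sigma,\psi\rangle=b(u^r,\psi,u)-b(u_\sigma^r,\psi,u_\sigma^\tau)+(f-f_\sigma,\psi).$$

Form $\omega_u$ and $\varepsilon_u$ on $(-r,T)$, so that $\varepsilon_u=\varepsilon_z+\varepsilon$. By Lemma 3.2 and (3.3),

$$|\langle F-F_\sigma,G_hg\rangle|\le ch^2\big\{(\omega_u^r+\varepsilon_u^r)(\omega_u+\varepsilon_u^\tau)|g|_h+\varepsilon_f\|g\|\big\}.$$

This implies (3.9) with $\gamma:=\omega_u+\omega_u^r+\varepsilon_z^r+\varepsilon_z^\tau+\varepsilon_f$. The rest of (3.8) follows from (3.2) and (3.4), so Lemma 3.4 applies. □

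**Theorem 3.6.** *If $w=D(q)$ and $w_\sigma=D_\sigma(q)$, then*

$$\|w-w_\sigma\|_Q+h\|w-w_\sigma\|_{\mathcal E}\le ch^2.$$

*Proof.* Apply Lemma 3.4 to $y(t)=w(T-t)$ and $y_h^k=w_h^{N+1-k}$, $1\le k\le N$, with $y_h^0=\alpha_T(u_h^N-u_{Th})$. Theorem 3.5 and (3.4) give $|y(0)-y_h^0|_h\le ch^2$.

We verify (3.9) in the original time variable, in which $\varepsilon^r$ and $\varepsilon^\tau$ become $\varepsilon_w^{-r}$ and $\varepsilon_w^{-\tau}$. Here $\omega_w$ and $\varepsilon_w$ are formed on $I$. Let $\psi=G_hg$. By (2.1), $\langle F-F_\sigma,\psi\rangle$ is the sum of

$$
\begin{aligned}
\mathcal R_1&:=b(u^r,w,\psi)-b(u_\sigma^{r-\tau},w_\sigma^{-\tau},\psi),\\
\mathcal R_2&:=b(\psi,w^{-r},u^{-r})-b(\psi,w_\sigma^{-r},u_\sigma^{\tau-r}),\\
\mathcal R_3&:=\alpha_{\Omega_T}\big((u-u_\sigma)-(u_d-u_{d\sigma}),\psi\big),\\
\mathcal R_4&:=\alpha_R(\nabla\times(u-u_\sigma),\nabla\times\psi).
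\end{aligned}
$$

Lemma 3.2 and (3.3) give

$$
\begin{aligned}
|\mathcal R_1|&\le ch^2(\omega_u^r+\varepsilon_u^{r-\tau})(\omega_w+\varepsilon_w^{-\tau})\,|g|_h&&\text{on }(0,T-\tau),\\
|\mathcal R_2|&\le ch^2(\omega_w^{-r}+\varepsilon_w^{-r})(\omega_u^{-r}+\varepsilon_u^{\tau-r})\,|g|_h&&\text{on }(0,T-r).
\end{aligned}
$$

For $t>T-r$ we have $\mathcal R_2=0$. On the last interval $I_N$ we have $w_\sigma^{-\tau}=0$, so

$$|\mathcal R_1|\le c\|u^r\|_W\|w\|_W|g|_h\le c|g|_h=ch^2(h^{-1})^2|g|_h.$$

Next, $|\mathcal R_3|\le ch^2(\varepsilon_u+\varepsilon_{u_d})\|g\|$. In $\mathcal R_4$, split $\psi=Gg+(G_h-G)g$. Use (2.1) for the first part and (3.1) for the second. Together with Lemma 3.1(a), this gives

$$|\mathcal R_4|\le c\big(\|u-u_\sigma\|+h\|u-u_\sigma\|_W\big)\|g\|\le ch^2(\omega_u+\varepsilon_u)\|g\|.$$

Thus (3.9) holds with

$$\gamma:=h^{-1}\mathbb 1_{I_N}+\varepsilon_{u_d}+\sum_{s\in\{0,\pm r,\pm(r-\tau)\}}(\omega_u+\omega_w+\varepsilon_u)^s,$$

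where the superscript $s$ denotes a time shift, as before. The first term has $L^2(I)$-norm $\sqrt\tau/h\le c$. The other terms are bounded in $L^2(I)$ by (3.2), (3.4) and Theorem 3.5. Hence (3.8) holds as well. □

### 3.5. Error Estimates for the Optimal Controls

We can now prove the main result.

**Theorem 3.7.** *Let $\Omega$ be a convex polygon, let $T/r\in\mathbb N$, and assume* (A1)–(A5). *Suppose that $q^\star\in Q$ satisfies $j'(q^\star)=0$ and, for some $\mu>0$,*

$$j''(q^\star)[g,g]\ge\mu\|g\|_Q^2\qquad\forall g\in Q.$$

*Then there are $\delta,h_0,c>0$, independent of $\sigma$, for which the ball $B:=\{q\in Q:\|q-q^\star\|_Q\le\delta\}$ has the following properties.*

(a) *If $h\le h_0$, then $(\mathrm P_\sigma)$ has a local solution in $B$.*

(b) *For every $\sigma$, each local solution $q_\sigma^\star\in B$ of $(\mathrm P_\sigma)$ satisfies*

$$\|q^\star-q_\sigma^\star\|_Q+\|u^\star-u_\sigma^\star\|_Q+\|w^\star-w_\sigma^\star\|_Q\le ch^2,\tag{3.14}$$

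$$\|q^\star-q_\sigma^\star\|_{\mathcal E}+\|u^\star-u_\sigma^\star\|_{\mathcal E}+\|w^\star-w_\sigma^\star\|_{\mathcal E}\le ch,\tag{3.15}$$

*where $u^\star=S(q^\star)$, $w^\star=D(q^\star)$, $u_\sigma^\star=S_\sigma(q_\sigma^\star)$ and $w_\sigma^\star=D_\sigma(q_\sigma^\star)$.*

*Proof.* By Theorem 2.2, we can choose $\delta$ so that $S,D:B\to H^{2,1}(I)$ are Lipschitz and $j''(q)[g,g]\ge\frac\mu2\|g\|_Q^2$ for all $q\in B$ and $g\in Q$. The two derivative formulas, the mean value theorem and Theorem 3.6 give, for $q\in B$,

$$
\begin{aligned}
j_\sigma'(q)(q-q^\star)&=\big(j'(q)-j'(q^\star)\big)(q-q^\star)+(D_\sigma(q)-D(q),q-q^\star)_Q\\
&\ge\frac\mu2\|q-q^\star\|_Q^2-ch^2\|q-q^\star\|_Q.
\end{aligned}
$$

Therefore

$$q\in B,\quad j_\sigma'(q)(q-q^\star)\le0\qquad\Longrightarrow\qquad\|q-q^\star\|_Q\le ch^2.\tag{3.16}$$

(a) By Lemma 3.3, $j_\sigma$ attains its minimum over the weakly compact set $B$ at some $\bar q$. Since $B$ is convex, $j_\sigma'(\bar q)(\bar q-q^\star)\le0$. By (3.16), $\bar q$ is an interior point of $B$ when $h$ is small. Then $j_\sigma'(\bar q)=0$, so $\bar q=-\alpha^{-1}D_\sigma(\bar q)\in Q_\sigma$. Thus $\bar q$ is a local solution of $(\mathrm P_\sigma)$.

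(b) The function $w_\sigma^\star+\alpha q_\sigma^\star$ belongs to $Q_\sigma$, and by local optimality it is orthogonal to $Q_\sigma$. It therefore vanishes, so $j_\sigma'(q_\sigma^\star)=0$ on all of $Q$. Now (3.16) gives $\|q^\star-q_\sigma^\star\|_Q\le ch^2$, and consequently

$$\|u^\star-S(q_\sigma^\star)\|_{H^{2,1}(I)}+\|w^\star-D(q_\sigma^\star)\|_{H^{2,1}(I)}\le ch^2.$$

Combining this with Theorems 3.5 and 3.6 at $q=q_\sigma^\star$ proves the bounds for the states and adjoint states. The remaining bound follows from $q^\star-q_\sigma^\star=-\alpha^{-1}(w^\star-w_\sigma^\star)$. □

**Corollary 3.8.** *Under the hypotheses of Theorem 3.7, let $\{q_\sigma^\star\}$ be a bounded family of local solutions of $(\mathrm P_\sigma)$ with $q_\sigma^\star\to q^\star$ in $Q$ as $\sigma\to0$. Then* (3.14) *and* (3.15) *hold for all members of the family, with one constant $c$. Boundedness is automatic if the family is a convergent sequence or consists of global solutions.*

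*Proof.* By convergence and (A5), there is $h_1>0$ such that $q_\sigma^\star\in B$ whenever $h\le h_1$. Theorem 3.7 applies to these members. For $h>h_1$, the left-hand sides of (3.14) and (3.15) are uniformly bounded by Theorems 2.2, 3.5 and 3.6 and the relation $\alpha q_\sigma^\star=-w_\sigma^\star$. It then suffices to enlarge $c$.

Convergent sequences are bounded, and global solutions satisfy $\frac\alpha2\|q_\sigma^\star\|_Q^2\le j_\sigma(0)\le c$ by Theorem 3.5. □

Since $h^2\le[(\alpha_{\Omega_T}+\alpha+1)h+\alpha_T+\alpha_R]h$, these results contain Theorem 4.21 and Corollary 4.22 of [13], including the existence of the approximating local solutions.

## 4. Conclusion

Under the hypotheses of [13], the error estimates for the delayed control problem follow from one product inequality and one energy estimate in a negative norm. The same estimate explains why the terminal and vorticity terms cause no loss of order. The terminal error enters the adjoint equation only through $|\cdot|_h$, in which it is of order $h^2$. In the vorticity term, the test function $G_hg$ is close to the $H^2$-function $Gg$, which can take both derivatives.

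As in [13], the proof uses the inverse estimate and the condition $\tau=\mathcal O(h^2)$, and the constants obtained are not uniform as $r\to0$.
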